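# Randomized Mechanism Design for Congested Facility Location: Tight Bounds for Private Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the congested facility location model of Peng and Zhou, agents on $[0,1]$ belong to groups, and each wants the facility near herself and far from the rest of her group. We determine how far randomization can improve their guarantees when group memberships are private, under their Consistency of Aversion assumption. Our main result is a lower bound. If locations are private as well, no randomized strategyproof mechanism approximates the maximum cost within a factor below $2$, although $3/2$ is achievable in the classical model. This holds for two agents, under ex post incentives, and even if performance is measured only on instances without congestion. We give a matching mechanism. The optimal randomized ratio is $3/2$ for the maximum cost when only memberships are private, and $3/2$ for the social cost whenever memberships are private. For the maximum cost with public memberships we obtain $17/9$, which we do not show to be optimal.

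## 1 Introduction

Randomization is the standard way around the lower bounds of strategyproof facility location. For the maximum cost on a line, deterministic mechanisms cannot beat ratio $2$. The left-right-middle lottery achieves $3/2$ by choosing each extreme report with probability $1/4$ and their midpoint with probability $1/2$ [PT09].

Peng and Zhou [PZ24] added competition to this problem: an agent pays a penalty when the facility is convenient for other members of her group. Competition breaks the classical lottery. Suppose two competitors live at $1/2$ and $1$, and the first reports $0$. Her expected distance stays at $1/4$, while her competitor's grows from $1/4$ to $1/2$. The lie is therefore profitable however weak the competition is. All results in [PZ24] concern deterministic mechanisms, which leaves the following question.

*How much can a planner gain from randomization when agents compete and the planner does not know who competes with whom?*

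### 1.1 Our Contribution

We find the optimal randomized ratio in all four settings with private group memberships (Table 1). Our mechanisms satisfy the dominant-strategy requirement of [PZ24] in expectation. Our lower bounds need only that truth-telling is optimal when the other agents are truthful.

| Objective | Mechanisms | Location only | Group only | Both |
|---|---|---|---|---|
| Social cost | deterministic [PZ24] | $1$ | $[3/2,\ 2]$ | $2$ |
| | randomized | $1$ | $\mathbf{3/2}$ | $\mathbf{3/2}$ |
| Maximum cost | deterministic [PZ24] | $[2,\ 17/8]$ | $\left[\frac{2+4\sqrt2}{7},\ \frac{29+20\sqrt{10}}{54}\right]$ | $[2,\ 3]$ |
| | randomized | $[3/2,\ \mathbf{17/9}]$ | $\mathbf{3/2}$ | $\mathbf{2}$ |

*Table 1: Approximation ratios, by what agents may misreport. A single number is a tight bound. Bold entries are proved here. The remaining lower bound of $3/2$ in the last row is from [PT09].*

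- **Minimizing Social Cost.** A lottery over order statistics has ratio $3/2$ under unrestricted misreporting (Theorem 3.2). This is optimal even when locations are public (Theorem 3.3).
- **Minimizing Maximum Cost.**
  - *Location-only misreporting:* ratio $17/9<2$ is achievable (Theorem 4.6).
  - *Group-membership-only misreporting:* a random trisection point of the agents' range has the optimal ratio $3/2$ (Theorems 4.8 and 4.9).
  - *Unrestricted misreporting:* suppose there are at least as many available groups as agents, all with externality factor $\alpha\in[0,1]$. Then every mechanism has ratio at least $(3+\alpha)/2$ (Theorem 4.11). For two agents this is tight for every $\alpha$. At $\alpha=1$ it matches our general $2$-approximation (Theorem 4.3).

The last lower bound has two steps. First, private memberships force a mechanism to withstand an agent's wish to harm others even on instances where nobody has a competitor. Second, we sum the resulting incentive constraints over all positions and lengths of the agents' range. A ratio below $(3+\alpha)/2$ would make the harmonic series converge.

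### 1.2 Related Work

The closest work is [PZ24], from which we take the model and identity (2) below. Theorem 3.3 adapts the instance behind their deterministic lower bound of $3/2$. Other externalities in facility location were studied by Li et al. [Li+19] and by Wang, Zhou and Li [WZL24].

Without externalities, $3/2$ is the optimal randomized ratio for the maximum cost on a line [PT09]. Larger lower bounds use richer spaces and many agents: $2-o(1)$ on trees [AFPT10], and asymptotically $1+\sqrt{d/(2d+2)}$ in $\mathbb R^d$ [GKSS26]. See also [HI26] on the limits of randomization in $\mathbb R^d$. Our bound needs only two agents on an interval. Its extension to more agents moves co-located agents one at a time, as in [LSWZ10].

Our mechanisms use known ingredients. Generalized medians are due to Moulin [Mou80], and lotteries over them appear in [EPS02; ALSW22; Vou26]. For two agents, Mechanism 4.2 is the Random Phantom rule of [ALSW22]. Probabilities proportional to squares, as in Mechanism 3.1, were used in classification [MPR12] and in metric voting [AP17].

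## 2 Preliminaries

There are $n\ge2$ agents and $m$ groups, some of which may be empty. Group $j$ has a public externality factor $\alpha_j\ge0$. Agent $i$ has a profile $r_i=(x_i,g_i)$, with location $x_i\in I=[0,1]$ and group $g_i\in[m]$. We write $\mathbf r=(r_1,\dots,r_n)$ for the profile set, $G_j$ for the members of group $j$, and $d(a,b)=|a-b|$. The *competitors* of $i$ are the other members of her group. Her cost for a facility at $y\in I$ is
$$c_i(y,\mathbf r)=d(y,x_i)+\alpha_{g_i}\sum_{k\in G_{g_i}\setminus\{i\}}\bigl(1-d(y,x_k)\bigr).$$

Let $\kappa_i=\alpha_{g_i}(|G_{g_i}|-1)$ and $\kappa=\max_i\kappa_i$. Let $\bar d_i(y)$ be the average distance from $y$ to the competitors of $i$, or $0$ if she has none. Omitting $\mathbf r$, we have
$$c_i(y)=d(y,x_i)+\kappa_i\bigl(1-\bar d_i(y)\bigr).\tag{1}$$
As in [PZ24], true profile sets satisfy $\kappa\le1$, which is their *Consistency of Aversion* condition. In our lower bounds, all reported profile sets satisfy it too.

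The objectives are $\mathrm{sc}(y)=\sum_ic_i(y)$ and $\mathrm{mc}(y)=\max_ic_i(y)$. A randomized mechanism $f$ maps reports to a distribution on $I$. It has **approximation ratio** $\rho$ if its expected objective value is at most $\rho$ times the optimum on every profile set. Unless stated otherwise, this is required for all $n$, $m$ and externality factors, on which $f$ may depend.

**Definition 2.1.** A mechanism is **strategyproof** (SP) if, for every true profile set $\mathbf r$, reported profile set $\mathbf r'$ and agent $i$,
$$\mathbb E\,c_i\bigl(f(r_i,\mathbf r'_{-i}),\mathbf r\bigr)\le\mathbb E\,c_i\bigl(f(\mathbf r'),\mathbf r\bigr).$$
It is **ex post SP** if this holds whenever $\mathbf r'_{-i}=\mathbf r_{-i}$. It is **universally SP** if it is a fixed lottery over deterministic SP mechanisms. Public information cannot be misreported.

Since $\bar d_i$ is $1$-Lipschitz, (1) gives the following.

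**Observation 2.2.** If $y$ moves a distance $\delta$ away from $x_i$ without crossing $x_i$, then $c_i(y)$ increases by at least $(1-\kappa_i)\delta\ge0$ and at most $(1+\kappa_i)\delta$.

**Lemma 2.3.** A rule that outputs a fixed order statistic of the reported locations together with some constants is SP, even when both locations and memberships are private.

*Proof.* Let $y$ be the output when $i$ reports truthfully. If $y>x_i$, no report of hers decreases the output. If $y<x_i$, no report of hers increases it. If $y=x_i$, her cost is already minimal. Observation 2.2 completes the proof. ∎

## 3 Social Cost

Collecting the terms that involve each $x_i$ gives the identity of [PZ24]:
$$\mathrm{sc}(y)=\sum_i\bigl[(1-\kappa_i)\,d(y,x_i)+\kappa_i\bigr].\tag{2}$$
With public memberships, their weighted median is optimal and SP. With private memberships the weights are unknown, and we hedge against all of them at once.

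**Mechanism 3.1 (Square-rank Mechanism (Sq-M)).** Let $F(k)=k^2/\bigl(k^2+(n-k)^2\bigr)$. For $k=1,\dots,n$, output the $k$-th smallest reported location with probability $F(k)-F(k-1)$.

**Theorem 3.2.** Sq-M is universally SP when both locations and group memberships are private, and has approximation ratio $3/2$ for the social cost.

*Proof.* $F$ increases from $F(0)=0$ to $F(n)=1$, so Sq-M is a lottery over rules covered by Lemma 2.3.

By (2), $\mathrm{sc}(y)=\int_0^1s_t(y)\,dt$, where
$$s_t(y)=\sum_i\bigl[(1-\kappa_i)\mathbf 1\{t\text{ lies between }y\text{ and }x_i\}+\kappa_i\bigr].$$
Let $y^*$ be optimal. Fix $t\notin\{x_1,\dots,x_n,y^*\}$, with $k$ agents to its left. Then $s_t$ takes one value $a\in[n-k,n]$ to the left of $t$ and one value $b\in[k,n]$ to the right. The output $Y$ is to the left of $t$ with probability $F(k)$. If $a\ge b$, then
$$\mathbb E\,s_t(Y)=b+F(k)(a-b)\le b+k\cdot\frac{k(n-k)}{k^2+(n-k)^2}\le b+\frac k2\le\frac32\,b.$$
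The case $b>a$ is symmetric, because $1-F(k)=F(n-k)$. Hence $\mathbb E\,s_t(Y)\le\frac32\min\{a,b\}\le\frac32s_t(y^*)$. Now integrate over $t$. ∎

**Theorem 3.3.** Every ex post SP randomized mechanism has approximation ratio at least $3/2$ for the social cost when group memberships are private, even if locations are public.

*Proof.* Take four groups with a common factor $\alpha<1$. Place agents $1,2$ at $0$ and agents $3,4$ at $1$, all in different groups. By symmetry, assume that the output satisfies $\mathbb EY\ge1/2$.

Now let agent $4$ belong to the group of agent $3$, and let $Y'$ be the new output. Her cost is $(1-\alpha)(1-y)+\alpha$, and she can obtain $Y$ by reporting her former group. Thus $\mathbb EY'\ge1/2$. In this profile set $\mathrm{sc}(y)=2+2\alpha y$, so the ratio is at least $1+\alpha/2$. Let $\alpha\to1$. ∎

## 4 Maximum Cost

Let $x_{\min}$ and $x_{\max}$ be the extreme agent locations. By Observation 2.2, some optimal location $y^*$ lies between them. For the upper bounds, write
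$$T=\mathrm{mc}(y^*),\qquad A=y^*-x_{\min},\qquad B=x_{\max}-y^*.$$
All mechanisms in this section commute with reflection, so we assume $A\ge B$.

**Lemma 4.1.**

(a) If some member of $G_{g_i}$ is at distance at least $s\ge0$ from $y^*$, then $T\ge s+\kappa_i(1-s)$. In particular, $T\ge A$ and $T\ge\kappa$.

(b) If $y\in[x_{\min},x_{\max}]$ and $t=d(y,y^*)$, then $\mathrm{mc}(y)\le T+t+\kappa\min\{t,B\}$.

*Proof.* (a) Let the member of $G_{g_i}$ farthest from $y^*$ be at distance $R\ge s$. Her cost is at least $R+\kappa_i(1-R)$, which is nondecreasing in $R$.

(b) For $t\le B$, use that every cost is $(1+\kappa)$-Lipschitz. If $t>B$, then $y<y^*$, and there are three kinds of agents.

- If $x_i\le y$, then $c_i(y)\le c_i(y^*)\le T$.
- If $y<x_i\le y^*$, then $c_i(y)\le t+\kappa_i\le t+T$.
- If $x_i=y^*+s$ with $0<s\le B$, then $c_i(y)\le t+s+\kappa_i\le t+T+\kappa_is$ by (a). ∎

We begin with a mechanism that applies in every setting.

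**Mechanism 4.2 (Clipping Mechanism (Clip-M)).** Draw $\xi$ uniformly from $[0,1]$, and output the point of $[x_{\min},x_{\max}]$ closest to $\xi$.

**Theorem 4.3.** Clip-M is universally SP when both locations and group memberships are private, and has approximation ratio $2$ for the maximum cost.

*Proof.* The output $Y$ is the median of the reports and $n-1$ copies of $\xi$, so Lemma 2.3 applies.

Let $\tau=\min\{T,1\}$, so that $\tau\ge A$ and $\tau\ge\kappa$. With probability $1-A-B$, the point $\xi$ falls outside the agents' range. Then $Y$ is an endpoint, and Lemma 4.1(b) gives $\mathrm{mc}(Y)\le T+A+\tau B$. Integrating the same lemma over the range for the remaining outcomes yields
$$\mathbb E\,\mathrm{mc}(Y)-T\le(1-A-B)(A+\tau B)+\frac{A^2+B^2}{2}+\tau AB=\tau-\Gamma,\tag{3}$$
where
$$\Gamma=(\tau-A)(1-B)+\tau B^2+\frac{A^2-B^2}{2}\ge0.$$
Hence $\mathbb E\,\mathrm{mc}(Y)\le T+\tau\le2T$. ∎

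### 4.1 Private Locations and Public Group Memberships

Here the planner knows $\kappa$. If $\kappa$ is small, the classical lottery can be repaired by moving probability to the extremes. If $\kappa$ is large, the slack $\Gamma$ in (3) is substantial.

**Mechanism 4.4 (Weighted Left-right-middle Mechanism ($\mathrm{LRM}_\lambda$)).** For a fixed $\lambda\in[0,1]$, output each of $x_{\min}$ and $x_{\max}$ with probability $(1+\lambda)/4$, and their midpoint with probability $(1-\lambda)/2$.

**Lemma 4.5.** On true profile sets with $\kappa\le\lambda$, $\mathrm{LRM}_\lambda$ is SP under unrestricted misreporting and has approximation ratio $1+(1+\lambda)^2/2$ for the maximum cost.

**Theorem 4.6.** When group memberships are public, running $\mathrm{LRM}_{1/3}$ if $\kappa\le1/3$ and Clip-M otherwise is SP and has approximation ratio $17/9$ for the maximum cost.

Both proofs are in Appendix A.

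### 4.2 Public Locations and Private Group Memberships

**Mechanism 4.7 (Trisection Mechanism (Tri-M)).** Output $(2x_{\min}+x_{\max})/3$ or $(x_{\min}+2x_{\max})/3$, each with probability $1/2$.

**Theorem 4.8.** Tri-M is universally SP when locations are public, and has approximation ratio $3/2$ for the maximum cost.

The proof is in Appendix A. The next theorem shows that the ratio is optimal.

**Theorem 4.9.** Every ex post SP randomized mechanism has approximation ratio at least $3/2$ for the maximum cost when locations are public and group memberships are private.

*Proof.* Take four groups with a common factor $\alpha\in(0,1)$. Place two agents at $0$ and two at $\alpha$, all in different groups. For one of these two locations, say $p$, the output satisfies $\mathbb E\,d(Y,p)\ge\alpha/2$.

An agent at $p$ cannot gain by reporting the group of the other agent at $p$. The resulting output $Y'$ therefore satisfies $\mathbb E\,d(Y',p)\ge\alpha/2$. Now consider the profile set in which that report is true. Her expected cost is at least $\alpha+(1-\alpha)\alpha/2$, whereas $\mathrm{mc}(p)=\alpha$. The ratio is thus at least $(3-\alpha)/2$. Let $\alpha\to0$. ∎

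### 4.3 Private Locations and Group Memberships

Either kind of private information alone permits a ratio below $2$. We now show that the two together do not.

Fix $m\ge n\ge2$, and let every group have the same factor $\alpha\in[0,1]$. Call a profile set *congestion-free* if all agents are in different groups. The next lemma transfers the incentives of competitors to such profile sets.

**Lemma 4.10.** Suppose an ex post SP mechanism has ratio $\rho$ on congestion-free profile sets. Then there is a map $P$ from $I^n$ to distributions on $I$ such that, for all $\mathbf x\in I^n$:

(i) $\mathbb E_{Y\sim P(\mathbf x)}\max_id(Y,x_i)\le\rho\,(x_{\max}-x_{\min})/2$;

(ii) for all $i\ne k$ and $x_i'\in I$, the function $\varphi(y)=d(y,x_i)-\alpha\,d(y,x_k)$ satisfies
$$\mathbb E_{P(\mathbf x)}\,\varphi\le\mathbb E_{P(x_i',\mathbf x_{-i})}\,\varphi.$$

*Proof.* Apply a uniformly random permutation to the group labels before running the mechanism. All groups have the same factor, so this preserves ex post strategyproofness and the ratio. The output distribution now depends only on the locations and on the partition of the agents. Let $P(\mathbf x)$ be the distribution when every agent is alone. Then (i) holds.

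Let $Q$ be the distribution at $\mathbf x$ when $i$ and $k$ share a group and all others are alone. For $j\in\{i,k\}$, put
$$\Delta_j=\mathbb E_Q\,d(Y,x_j)-\mathbb E_{P(\mathbf x)}\,d(Y,x_j).$$
When they are alone, each of $i$ and $k$ can obtain $Q$ by reporting the other's group. Hence $\Delta_i,\Delta_k\ge0$. When they share a group, each can obtain $P(\mathbf x)$ by reporting an empty group, which exists because $m\ge n$. Hence
$$\Delta_i-\alpha\Delta_k\le0\qquad\text{and}\qquad\Delta_k-\alpha\Delta_i\le0.$$
The two left sides sum to $(1-\alpha)(\Delta_i+\Delta_k)\ge0$, so both are zero. In particular, $\mathbb E_Q\,\varphi=\mathbb E_{P(\mathbf x)}\,\varphi$.

When $i$ shares a group with $k$, her cost is $\varphi+\alpha$. She can obtain $P(x_i',\mathbf x_{-i})$ by reporting $x_i'$ together with an empty group. Thus $\mathbb E_Q\,\varphi\le\mathbb E_{P(x_i',\mathbf x_{-i})}\,\varphi$, which proves (ii). ∎

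**Theorem 4.11.** Let $m\ge n\ge2$, let all groups have factor $\alpha\in[0,1]$, and let both locations and group memberships be private. Every ex post SP randomized mechanism has approximation ratio at least $(3+\alpha)/2$ for the maximum cost, even if the ratio is measured only on congestion-free profile sets.

*Proof.* Suppose a mechanism has ratio $\rho$ with $\varepsilon:=3+\alpha-2\rho>0$. Then $1\le\rho<2$. Take $P$ from Lemma 4.10 and an integer $K\ge2$. Properties (i) and (ii) are invariant under scaling, so we rescale $I$ to $[0,K]$.

For integers $0\le a<b\le K$, let $Y_{ab}\sim P(a,b,\dots,b)$ and define
$$\begin{aligned}
U(a,b)&=\mathbb E\bigl[d(Y_{ab},a)-\alpha\,d(Y_{ab},b)\bigr],\\
V(a,b)&=\mathbb E\bigl[d(Y_{ab},b)-\alpha\,d(Y_{ab},a)\bigr],\\
S(a,b)&=\mathbb E\bigl[d(Y_{ab},a)+d(Y_{ab},b)\bigr].
\end{aligned}$$
Write $\ell=b-a$. The triangle inequality, property (i) and $\rho<2$ give
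$$U+V=(1-\alpha)S,\qquad\ell\le S\le2\ell,\qquad U\le\ell,\qquad V\le\ell.\tag{4}$$

**Step 1: a constraint for each interval.** Let $\ell\ge2$ and $Y=Y_{ab}$. Apply (ii) to agent $1$ moving from $a+1$ to $a$, with $k=2$:
$$U(a+1,b)\le\mathbb E\bigl[d(Y,a+1)-\alpha\,d(Y,b)\bigr].$$
Next, start from $(a,b-1,\dots,b-1)$ and move agents $2,\dots,n$ to $b$ one at a time. Each move is an instance of (ii) with $k=1$ and the same function $\varphi$, so
$$V(a,b-1)\le\mathbb E\bigl[d(Y,b-1)-\alpha\,d(Y,a)\bigr].$$

Put $W=|2Y-a-b|$. Then
$$d(Y,a)+d(Y,b)=\max\{W,\ell\},\qquad d(Y,a+1)+d(Y,b-1)=\max\{W,\ell-2\}.$$
The difference of these two quantities is $\min\{2,(\ell-W)^+\}$, which is at least $\frac2\ell(\ell-W)^+$. Adding the two incentive constraints therefore gives
$$(1-\alpha)S(a,b)-U(a+1,b)-V(a,b-1)\ge\frac2\ell\,\mathbb E(\ell-W)^+.$$

The larger of $d(Y,a)$ and $d(Y,b)$ equals $(W+\ell)/2$. So (i) and (4) give $\mathbb EW\le(\rho-1)\ell\le(\rho-1)S(a,b)$. It follows that
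$$\mathbb E(\ell-W)^+=S(a,b)-\mathbb EW\ge(2-\rho)S(a,b),$$
and hence
$$(1-\alpha)S(a,b)-U(a+1,b)-V(a,b-1)\ge(4-2\rho)\,\frac{S(a,b)}{\ell}.\tag{5}$$

**Step 2: summing over positions.** For $1\le\ell\le K$, let
$$h_\ell=\frac1\ell\sum_{a=0}^{K-\ell}S(a,a+\ell).$$
Fix $\ell\ge2$ and sum (5) over $a=0,\dots,K-\ell$. The subtracted terms are the values of $U$ and $V$ on all integer intervals of length $\ell-1$, except for $U(0,\ell-1)$ and $V(K-\ell+1,K)$. By (4), their sum is at least $(1-\alpha)(\ell-1)h_{\ell-1}-2(\ell-1)$. Thus
$$(1-\alpha)\bigl(\ell h_\ell-(\ell-1)h_{\ell-1}\bigr)+2(\ell-1)\ge(4-2\rho)h_\ell.$$
Subtract $(1-\alpha)h_\ell$, divide by $\ell-1$, and use $h_\ell\ge K-\ell+1$:
$$(1-\alpha)(h_\ell-h_{\ell-1})+2\ge\varepsilon\,\frac{K-\ell+1}{\ell-1}.\tag{6}$$

**Step 3: summing over lengths.** Sum (6) over $\ell=2,\dots,K$. The first term telescopes to $(1-\alpha)(h_K-h_1)$, which is nonpositive because $h_K\le2\le K\le h_1$. Therefore
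$$2K\ge\varepsilon\sum_{j=1}^{K-1}\frac{K-j}{j}=\varepsilon K\sum_{j=2}^{K}\frac1j.$$
The harmonic series diverges, so this fails for large $K$. ∎

The proof assumes no continuity, anonymity or translation invariance, and it allows outputs outside the agents' range.

**Corollary 4.12.** Under unrestricted misreporting, the optimal randomized ratio for the maximum cost is $2$. For two agents and at least two groups with a common factor $\alpha\in[0,1]$, it is $(3+\alpha)/2$.

*Proof.* The first claim combines Theorem 4.3 with Theorem 4.11 at $\alpha=1$.

For the second, we have $\kappa\le\alpha$, so $\mathrm{LRM}_\alpha$ is SP by Lemma 4.5. Let $L=x_{\max}-x_{\min}$. At $x_{\min}+s$, for $0\le s\le L$, the two costs are $\kappa(1-L)+(1+\kappa)s$ and $\kappa(1-L)+(1+\kappa)(L-s)$. So the midpoint is optimal, and each endpoint has at most twice the optimal maximum cost. The ratio is at most $\frac{1-\alpha}{2}+2\cdot\frac{1+\alpha}{2}=\frac{3+\alpha}{2}$, matching Theorem 4.11. ∎

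## 5 Conclusion and Future Work

We have determined the optimal randomized ratios for congested facility location with private group memberships. The ratio is $3/2$ in three of the four settings. In the fourth, maximum cost under unrestricted misreporting, the mere possibility of a competitor raises it to $2$. In all four, a universally SP mechanism that ignores the reported groups is optimal, even among ex post SP mechanisms.

One entry of Table 1 remains open: with public memberships, the optimal ratio for the maximum cost lies between $3/2$ and $17/9$. It would also be useful to know the exact ratio under unrestricted misreporting when $n>2$ and $\kappa$ is bounded by a constant below $1$.

## A Missing Proofs

### Proof of Lemma 4.5

The mechanism ignores groups. Suppose a location misreport by agent $i$ displaces the two extreme reports by $\delta_1,\delta_2\ge0$. An extreme that moves either starts at $x_i$ or moves outward, so it moves away from $x_i$. The midpoint moves by at most $(\delta_1+\delta_2)/2$. By Observation 2.2 and $\kappa_i\le\lambda$, the change in her expected cost is at least
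$$\frac{1+\lambda}{4}(1-\lambda)(\delta_1+\delta_2)-\frac{1-\lambda}{2}(1+\lambda)\frac{\delta_1+\delta_2}{2}=0.$$

For the ratio, note that
$$\mathbb E\,d(Y,y^*)=\frac{1+\lambda}{4}(A+B)+\frac{1-\lambda}{4}(A-B)=\frac{A+\lambda B}{2}\le\frac{1+\lambda}{2}\,T.$$
Since $\mathrm{mc}$ is $(1+\lambda)$-Lipschitz, $\mathbb E\,\mathrm{mc}(Y)\le T+(1+\lambda)^2T/2$. ∎

### Proof of Theorem 4.6

The choice between the two SP mechanisms depends only on public information, so the combination is SP. If $\kappa\le1/3$, Lemma 4.5 gives ratio $1+\frac12\cdot\frac{16}{9}=\frac{17}{9}$.

Otherwise $\tau\ge\kappa>1/3$ in (3). Using $B\le1/2$ and $A^2\ge\frac23A-\frac19$, we get
$$\Gamma\ge\frac{\tau-A}{2}+\frac{A^2}{3}\ge\frac{2(\tau-A)}{9}+\frac{2A}{9}-\frac1{27}\ge\frac\tau9.$$
Hence $\mathbb E\,\mathrm{mc}(Y)\le T+\frac89\tau\le\frac{17}{9}T$. ∎

### Proof of Theorem 4.8

Tri-M uses only public information, so it is universally SP. It is optimal if $A+B=0$. Otherwise, divide all distances and costs by $A+B$, and let $D\ge1$ be the new length of $I$. In these units,
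$$A+B=1,\qquad T\ge1-B\ge\tfrac12,\qquad c_i(y)=d(y,x_i)+\kappa_i\bigl(D-\bar d_i(y)\bigr).$$
Lemma 4.1(b) is unchanged. Lemma 4.1(a) becomes $T\ge s+\kappa_i(D-s)$, so $\kappa\le T$ still holds.

The outputs $y_1<y_2$ are at distances $t_1=\frac23-B$ and $t_2=|\frac13-B|$ from $y^*$. We must show that $\mathrm{mc}(y_1)+\mathrm{mc}(y_2)\le3T$.

**Case 1: $B\ge1/3$.** Here $t_1+t_2=1/3$. By Lemma 4.1(b), the sum is at most $2T+(1+T)/3\le3T$.

**Case 2: $B<1/3$ and $T\ge1$.** Here $t_1+t_2=1-2B$. By Lemma 4.1(b), the sum is at most $2T+(1-2B)+2B\le3T$.

**Case 3: $B<1/3$ and $T<1$.** Put $\theta=\min\{t_1,\frac12\}$ and $\beta=1-T$, so that $0<\beta\le B\le\frac23-\theta$. Lemma 4.1(b) gives
$$\mathrm{mc}(y_2)\le T+t_2+\min\{t_2,B\}=T+2\theta-\tfrac23.$$
It therefore suffices to prove, for every agent $i$, that
$$c_i(y_1)\le\tfrac23+2T-2\theta.\tag{7}$$
Let $\mu=\bar d_i(y^*)$. If $i$ has competitors, the triangle inequality gives $\bar d_i(y_1)\ge t_1-\mu\ge\theta-\mu$.

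**Case 3-1: $2\mu\le\theta$.** Either $i$ has no competitors or $\bar d_i(y_1)\ge\mu$. In both situations her congestion term at $y_1$ is at most its value at $y^*$. Hence
$$c_i(y_1)\le T+t_1=T+\tfrac23-B\le\tfrac23+2T-1,$$
which implies (7).

**Case 3-2: $2\mu>\theta$.** Let $s=\min\{\mu,\theta\}$. Then $2s>\theta$ and $\bar d_i(y_1)\ge\theta-s$. Some competitor of $i$ is at distance at least $s$ from $y^*$, so $\kappa_i(D-s)\le T-s$. In particular, $\kappa_i\le(T-s)/(1-s)$. Since $d(y_1,x_i)\le2/3$,
$$c_i(y_1)\le\frac23+\kappa_i(D-s)+\kappa_i(2s-\theta)\le\frac23+\frac{(T-s)(1+s-\theta)}{1-s}.$$
Put $v=1-s$, so that $v\ge\frac12\ge\theta$. The last fraction equals $(1-\beta/v)(2-\theta-v)$. Expanding it shows that (7) follows from
$$\theta+3\beta\le v+\frac{\beta(2-\theta)}{v}.$$

Both sides are affine in $\beta$, so it is enough to check $\beta=0$ and $\beta=\frac23-\theta$. At $\beta=0$, the inequality reads $\theta\le v$. At $\beta=\frac23-\theta$, the left side is $2(1-\theta)$, and by the AM–GM inequality the right side is at least
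$$2\sqrt{\left(\tfrac23-\theta\right)(2-\theta)}=2\sqrt{(1-\theta)^2+\tfrac{1-2\theta}{3}}\ge2(1-\theta).$$
This proves (7) and the theorem. ∎
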